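# Samples per Task in Agnostic Metalearning: Halfspaces and Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metalearning uses many small datasets to select a representation for future tasks. A basic question is how small these datasets can be when their number is unlimited. For $k$-dimensional linear representations with halfspace classifiers, $k+2$ samples per task suffice if the tasks are realizable. Without realizability, the known guarantee for excess error $\varepsilon$ asks for about $k/\varepsilon^2$. We prove that this is essentially optimal: for every $\delta>0$ and all large enough $k$, every proper metalearner needs $\Omega(k\varepsilon^{-2+\delta})$ samples per task, however many tasks it sees. We also show that $\delta$ cannot be removed. For VC classes with hereditary discrepancy $r^{\beta}$ on $r$ points, about $\varepsilon^{-1/(1-\beta)}$ samples per task suffice, which is always polynomially fewer than $\varepsilon^{-2}$. This exponent is exact once a class is closed under gluing and taking subclasses. In particular, the worst-case exponent for classifiers of bounded complexity on $\mathbb R^k$ is $2k/(k+1)$.

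## 1 Introduction

Data often arrive as a large collection of small datasets, one for each user, site or experiment. No single dataset supports an accurate classifier, but together they may reveal which features to use on the next one. This problem is called metalearning, bias learning or learning to learn (Baxter, 2000).

Aliakbarpour et al. (2024) ask for the least number of samples per task that makes metalearning possible with finitely many tasks. For linear maps into $\mathbb R^k$ followed by task-specific halfspaces, they show that the answer in the realizable case is $k+2$. In the agnostic case they give the upper bound $O((k+\log(1/\varepsilon))/\varepsilon^2)$, which is enough to learn each task's halfspace separately once the representation is given. Alon et al. (2024) extend the realizable theory and leave the agnostic case open.

An example shows why the answer is not obvious. Suppose that a class contains only the two constant classifiers. On a task whose label is positive with probability $p$, its best error is $\min(p,1-p)$. The empirical version from $n$ samples has worst-case bias of order $n^{-1/2}$. However, every polynomial of degree $n$ in $p$ has an unbiased estimator, and some such polynomial is within $O(1/n)$ of $\min(p,1-p)$ (Bernstein, 1914). Averaging over tasks removes the variance. So $O(1/\varepsilon)$ samples per task suffice to evaluate this class.

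We determine how much of this saving survives for richer classes. Our contributions are as follows.

1. **A lower bound for halfspaces.** In Section 3, we prove that linear representations need $\Omega(k\varepsilon^{-2+\delta})$ samples per task once $k\ge k_0(\delta)$. This holds already in ambient dimension $k+1$.
2. **An upper bound through discrepancy.** In Section 4, we show that $\tilde O(r)$ random samples estimate the best error in a VC class with bias $\tilde O(\operatorname{disc}(r)/r)$. For halfspaces with fixed $k$, this gives $\tilde O(\varepsilon^{-2k/(k+1)})$ samples per task.
3. **An exact exponent.** In Section 5, we show that for every VC class the discrepancy exponent is approached by subclasses of boundedly many copies of that class.

### 1.1 Further related work

The general bounds of Baxter (2000) and Maurer et al. (2016) rest on uniform convergence. Smaller tasks are known to suffice under regression models (e.g., Tripuraneni et al., 2021). We make no assumption on the tasks.

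Polynomial bias reduction and its dual, moment matching, are standard in functional estimation (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2015; Wu and Yang, 2016). Tian et al. (2017) use them for populations of coins.

Our lower bound needs a Boolean formula that separates two distributions with the same low-order marginals, which is the dual view of approximate degree (Bogdanov et al., 2016). Sherstov (2022) proved that constant-width DNF formulas can have nearly linear approximate degree. We need such formulas to have an additional structure that halfspaces can express, so we construct them directly. The recursion follows the scheme of Bun and Thaler (2017) and Bun et al. (2018), with band-limited functions in place of dual polynomials. We also use random parity systems as in Schoenebeck (2008), and Radon inversion, which Ongie et al. (2020) applied to shallow networks.

In the upper bound, the degree in Proposition 9 parallels the cost of quantum multivariate mean estimation (Cornelissen et al., 2022). Discrepancy plays a related role in private query release (Nikolov et al., 2013).

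## 2 Agnostic metalearning

### 2.1 Learning from many small tasks

**Setting 1 (Proper agnostic metalearning).** A *task* is a distribution $P$ on $\mathcal X\times\{\pm1\}$. A *class* is a nonempty set $F$ of functions $\mathcal X\to\{\pm1\}$. For a distribution $\mathcal Q$ over tasks, define
$$\operatorname{adv}_F(P)=\sup_{f\in F}\mathbb E_P[yf(x)],\qquad L_{\mathcal Q}(F)=\mathbb E_{P\sim\mathcal Q}\frac{1-\operatorname{adv}_F(P)}2 .$$
Thus $L_{\mathcal Q}(F)$ is the expected error of the best member of $F$ on a new task. The learner knows a family $\mathbb H$ of classes. It receives $n$ independent examples from each of $t$ tasks drawn independently from an unknown $\mathcal Q$, and returns $\hat F\in\mathbb H$.

**Definition 2 (Samples per task).** Let $n^*(\mathbb H,\varepsilon)$ be the least $n\ge1$ for which there are a finite $t$ and a learner such that, for every $\mathcal Q$, with probability at least $2/3$,
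$$L_{\mathcal Q}(\hat F)\le\inf_{F\in\mathbb H}L_{\mathcal Q}(F)+\varepsilon .$$

Let $F_k$ be the class of affine halfspaces on $\mathbb R^k$, including the constants. The family of linear representations is
$$\mathbb H_{d,k}=\big\{\{x\mapsto f(Bx):f\in F_k\}:B\in\mathbb R^{k\times d}\big\}.$$

**Notation.** We write $Pg=\int g\,dP$, $[q]=\{1,\dots,q\}$ and $\operatorname{sinc}x=(\sin x)/x$. A *prior* $\Pi$ is a distribution over tasks, and its *$n$-sample law* is $\mathbb E_{P\sim\Pi}P^n$. A *polynomial of degree $n$ in $P$* is a function $\int T\,dP^n$ with $T$ bounded. Degrees add under multiplication. Constants $c,C>0$ may change between lines. To avoid measurability issues, we assume that each class consists of pointwise limits of a countable subclass, as $F_k$ does.

### 2.2 Hereditary discrepancy

Define
$$\operatorname{disc}_F(r)=\max_{s\le r,\ x_1,\dots,x_s}\ \min_{\chi\in\{\pm1\}^s}\ \max_{f\in F}\Big|\sum_i\chi_if(x_i)\Big|,\qquad \beta(F)=\limsup_{r\to\infty}\frac{\log\operatorname{disc}_F(r)}{\log r}.$$
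Let $\Lambda_F(r)$ be the largest value of $|\det(f_j(x_i))_{i,j\le s}|^{1/s}$ over $s\le r$, points $x_i$ and functions $f_j\in F$. If $F$ has VC dimension $v<\infty$, then
$$\tfrac12\Lambda_F(r)\le\operatorname{disc}_F(r)\le C_v\Lambda_F(r)\log^2(er).\tag{1}$$
The first inequality is due to Lovász et al. (1986). The second follows from Matoušek (2013) and Sauer's lemma; see also Jiang and Reis (2022).

**Example 3.** The following facts are classical (Alexander, 1990; Matoušek et al., 1993; Matoušek, 1999).

- Every VC class has $\beta<1/2$.
- Axis-parallel decision trees of bounded size on $\mathbb R^k$ have polylogarithmic discrepancy.
- A class on $\mathbb R^k$ has *bounded complexity* if its members are Boolean combinations of boundedly many polynomial inequalities of bounded degree. Such classes have discrepancy $\tilde O(r^{1/2-1/(2k)})$.
- Halfspaces have $\beta(F_k)=1/2-1/(2k)$.

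## 3 Lower bounds through indistinguishable tasks

We construct two priors with exactly the same $n$-sample law and different expected advantages. The starting point is a combinatorial maximization problem.

**Definition 4 (Patterns).** A *pattern* of width $w$ and arity $m$ on $W$ indices consists of lists $I_1,\dots,I_w$, each containing $m$ distinct elements of $[W]$. An *input* in base $q$ consists of tables $\sigma_s:[q]^m\to\{0,1\}$ for $s\in[w]$. Its value is
$$\operatorname{val}(\sigma)=\max_{a\in[q]^W}\frac1w\sum_{s=1}^w\sigma_s(a_{I_s}).$$
The *extension* of a pattern appends a separate new index to each list. Two laws on inputs *agree below $\kappa$* if they have the same marginal on every set of fewer than $\kappa$ table entries.

**Proposition 5 (Hard patterns).** *For every $m\equiv1\pmod3$ there is a pattern of arity $m$ with the following property. For all large $q$, there are laws $\pi_0,\pi_1$ on inputs that agree below $q^{m-7}$ and satisfy $\pi_1(\operatorname{val}=1)\to1$ and $\pi_0(\operatorname{val}=1)\to0$ as $q\to\infty$.*

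*Proof.* See Appendix A.2.

Next, we store table entries as coefficients of a regression function.

**Definition 6 (Reading a pattern).** Let $(\Omega,\mu)$ be a probability space. Let $\psi_a\in L_2(\mu)$, $a\in[q]^p$, satisfy $\|\sum_ac_a\psi_a\|\le\|c\|_2$ for all $c$. A class $G$ on $[w]\times\Omega$ *reads* a pattern of width $w$ and arity $p$ at height $h>0$ if, for all real tables $V$ and all inputs $\sigma$,
$$\Big|\sup_{f\in G}\frac1w\sum_{s,a}V_s(a)\langle\psi_a,f(s,\cdot)\rangle-h\operatorname{val}(\sigma)\Big|\le\frac hw\sum_s\|V_s-\sigma_s\|_\infty .\tag{2}$$

**Proposition 7 (From patterns to tasks).** *Consider a pattern of width $w$ and arity $p-1$, with $q\ge q_0(p)$. Suppose that $\pi_0,\pi_1$ agree below $\kappa$ and that $G$ reads the extension at height $h$. For every $\tau>0$ there are priors $\Pi_0,\Pi_1$ such that:*

1. *Their $n$-sample laws coincide whenever $n<\sqrt{\kappa w}/(2\tau q)$.*
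2. *For $i=0,1$,*
$$\Big|\frac{\mathbb E_{\Pi_i}\operatorname{adv}_G}{2\tau h}-\mathbb E_{\pi_i}\operatorname{val}\Big|\le2\tau^2q^p+o(1),$$
*where $o(1)$ depends only on $p,q$ and vanishes as $q\to\infty$.*
3. *In every task, $\mathbb E[yf]=0$ for each bounded $f$ such that all $\langle\psi_a,f(s,\cdot)\rangle$ vanish.*

*Proof.* See Appendix A.3.

These two propositions lead to our main result.

**Theorem 8 (Linear representations).** *For every $\delta>0$ there are $k_0$ and $c>0$ such that, for all $k\ge k_0$, $d\ge k+1$ and $0<\varepsilon\le c$,*
$$n^*(\mathbb H_{d,k},\varepsilon)\ge c\,k\,\varepsilon^{-2+\delta}.$$

*Proof.* See Appendix A.4.

In the proof, the weight vector of a halfspace plays the role of the assignment $a$. Table $s$ is stored in the coordinate subspace $I_s$, where only the weights indexed by $I_s$ matter.

The theorem shows that neither exponent in $k/\varepsilon^2$ can be lowered uniformly in $k$ and $\varepsilon$. Dropping realizability therefore raises the requirement from $k+2$ samples to nearly the cost of learning each task's halfspace.

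## 4 Estimating the best error in a class

With unlimited tasks, it suffices to estimate $\operatorname{adv}_F(P)$ with small bias. Our first tool says that a polynomial of degree about $\sqrt{ND}$ can imitate $D$ averages over a sample of size $N$.

**Proposition 9 (Virtual averages).** *Let $A,D,N\ge1$ and $0<\gamma<1/2$. Let $\mathcal G$ be a finite set of functions of an example, bounded by $A$ and spanning a space of dimension at most $D$. For each $P$ there is a random vector $(\hat g)_{g\in\mathcal G}$, with values in a finite set not depending on $P$, such that:*

1. *For each $g$, we have $|\hat g-Pg|\le3\sqrt{Pg^2/N}+\gamma$ with probability at least $3/4$.*
2. *Uniformly in $P$, the probability mass function of this vector is within $\gamma$ in $\ell_1$ of a vector of polynomials in $P$ of degree $O\big((\sqrt{ND}+D)\log^2(ADN/\gamma)\big)$.*

*Proof.* See Appendix A.5.

The second tool finds low-dimensional approximations from unlabeled samples.

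**Proposition 10 (Interpolation).** *Let $\pi$ be a distribution on a finite set $R\subseteq F$, and let $K\ge6\operatorname{disc}_F(r)$. From $r-1$ independent samples of $P$, one can construct functions $\tilde f$, $f\in R$, that span a space of dimension less than $r$ and satisfy*
$$\|f-\tilde f\|_\infty\le K,\qquad\mathbb E\,\mathbb E_{f\sim\pi}P(f-\tilde f)^2\le K^2\log(er)/r .$$

*Proof.* See Appendix A.6.

We combine them over dyadic scales. Below, $C$ is a sufficiently large constant depending on the VC dimension.

**Algorithm 1 (Idealized estimator).** Given $r=2^J\ge2$, put $\ell=\log(er)$ and $K=6\operatorname{disc}_F(r)$.

1. Draw $r$ examples. Let $F'$ contain one member of $F$ for each labeling that $F$ induces on them.
2. For each $j\in[J]$, start with $R=F'$ and repeat the following $C\ell$ times, stopping if $R$ is empty.
   - Apply Proposition 10 with $2^j-1$ fresh samples and $\pi$ uniform on $R$.
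   - Draw $Cr$ further samples. For each $f\in R$ whose empirical mean of $(f-\tilde f)^2$ is at most $4K^2\ell2^{-j}$, set $f_j=\tilde f$ and remove $f$ from $R$.

   Set every undefined $f_j$, including $f_0$, to zero.
3. For each $j\in[J]$, apply Proposition 9 to $\{y(f_j-f_{j-1}):f\in F'\}$ with $N=r^2/2^j$ and $\gamma=r^{-2}$. Take coordinatewise medians of $C\ell$ independent copies.
4. Estimate each $P[y(f-f_J)]$ by the median of $C\ell$ averages over $r$ fresh examples.
5. For each $f\in F'$, add its $J+1$ estimates. Return the largest sum, clipped to $[-1,1]$.

Step 3 is never executed. We replace the expectation over that step by a polynomial in $P$ and estimate this polynomial without bias.

**Theorem 11 (Bias and discrepancy).** *Let $F$ have VC dimension at most $v$, let $r\ge2$ be a power of two, and put $\ell=\log(er)$. There is a statistic $T$ of $n\le C_vr\ell^5$ examples such that $|T|\le C_v^n$ and, for every task $P$,*
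$$|\mathbb E_{P^n}T-\operatorname{adv}_F(P)|\le C_v\ell^{3/2}\frac{\operatorname{disc}_F(r)}r .\tag{3}$$
*Consequently, let $\mathbb H$ be a finite family of such classes for which the right side of (3) is at most $\varepsilon/2$. Then $\mathbb H$ can be metalearned to excess error $\varepsilon$ from $n\le C_vr\ell^5$ samples per task and $e^{O_v(n)}\log(2|\mathbb H|)$ tasks.*

*Proof.* See Appendix A.7.

For example, finite families of classes of bounded-size axis-parallel decision trees need only $\tilde O(1/\varepsilon)$ samples per task. The result also extends to the infinite family of linear representations, which shows that Theorem 8 fails with $\delta=0$.

**Corollary 12.** *For fixed $k$ and every $d$, we have $n^*(\mathbb H_{d,k},\varepsilon)=\tilde O(\varepsilon^{-2k/(k+1)})$.*

*Proof.* See Appendix A.8.

## 5 Extension: the exact exponent under gluing

We now ask whether discrepancy is the right parameter. Define
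$$\alpha(F)=\limsup_{\varepsilon\to0}\ \sup_{\mathbb H}\frac{\log n^*(\mathbb H,\varepsilon)}{\log(1/\varepsilon)},$$
where $\mathbb H$ ranges over finite families of subclasses of $F$. The *glued class* $F^{(w)}$ on $[w]\times\mathcal X$ consists of the functions $(s,x)\mapsto f_s(x)$ with $f_1,\dots,f_w\in F$. Gluing multiplies VC dimension and discrepancy by at most $w$.

**Theorem 13 (Characterization).** *For every VC class $F$ with at least two members,*
$$\alpha(F)\le\sup_{w}\alpha(F^{(w)})=\frac1{1-\beta(F)}<2 .$$

**Corollary 14.** *For every $k\ge1$, the supremum of $\alpha(F)$ over classes of bounded complexity on $\mathbb R^k$ is $2k/(k+1)$. It is approached by decision trees with linear splits.*

*Proof of both statements.* See Appendix A.9.

## 6 Conclusion and future work

Proper agnostic metalearning of linear representations takes $k\varepsilon^{-2+o(1)}$ samples per task, in the sense that the exponent tends to $2$ as $k$ grows. For any fixed VC class, many tasks give a polynomial saving. Up to gluing, hereditary discrepancy determines the size of that saving.

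Three questions remain. We do not determine the exact exponent of $\mathbb H_{d,k}$ at a fixed $k$, and our threshold $k_0(\delta)$ grows quickly. We have not optimized the exponential number of tasks in Theorem 11. Finally, our lower bounds do not cover learners that may return a class outside $\mathbb H$.

## Appendix A: Proofs

### A.1 Two auxiliary lemmas

Let $\mu$ be a finite measure and $g_0$ a real unit vector in $L_2(\mu)$. For real $g\perp g_0$, define
$$P[g]=\big(g_0\cos\|g\|+g\operatorname{sinc}\|g\|\big)^2\mu .$$
This is a probability measure, however large $g$ is.

**Lemma 15.** *Let $A_1,\dots,A_n:\mathbb R^N\to g_0^\perp$ be linear maps of norm at most $\lambda$. Suppose that two laws of $V\in\mathbb R^N$ have the same characteristic function on the open ball of radius $R>2n\lambda$ about zero. Then $\mathbb E\bigotimes_{i\le n}P[A_iV]$ is the same under both laws.*

*Proof.* Fix $n$ sample points, and let $u(V)$ be the product density at these points. Expanding each $A_iV$ in an orthonormal basis of the range of $A_i$ shows that $u$ is bounded on $\mathbb R^N$.

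For a complex vector $x$, let $\zeta^2=\sum_lx_l^2$. Then
$$2(\operatorname{Im}\zeta)^2=|\zeta^2|-\operatorname{Re}\zeta^2\le2\|\operatorname{Im}x\|^2.$$
Both $\cos\zeta$ and $\operatorname{sinc}\zeta$ are entire in $\zeta^2$ and bounded by $e^{|\operatorname{Im}\zeta|}$. Hence $u$ extends to an entire function with
$$|u(V)|\le C(1+\|V\|)^{2n}e^{2n\lambda\|\operatorname{Im}V\|}.$$
By the Paley–Wiener–Schwartz theorem, the Fourier transform of $u$ is supported in the closed ball of radius $2n\lambda$.

Take an even Schwartz function $\chi$ whose Fourier transform equals one near this ball and is supported in the open ball of radius $R$. Then $u=u*\chi$, so $\int u\,d\nu=\int u\,d(\nu*\chi)$ for every law $\nu$. The measure $\nu*\chi$ is the same for our two laws, because its Fourier transform is. ∎

**Lemma 16.** *Fix $m$, let $q$ be large, and put $\gamma=q^{-1/(2m+10)}$. There is a randomized map from inputs $\sigma$ of arity $m$ to real tables $V$ of arity $m+1$ with the following properties, where $\sigma_s^+=\mathbf 1\{V_s=1\}$.*

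1. *Laws of $\sigma$ that agree below $\kappa$ yield the same characteristic function of $V$ on the open ball of radius $\sqrt\kappa/q$.*
2. *Each entry of $V$ has second moment at most $2$, and $\mathbb E\|V_s-\sigma_s^+\|_\infty=o(1)$ for each $s$.*
3. *Each table is good with probability $1-o(1)$. Here table $s$ is good if its entries lie in $[0,\gamma]\cup\{1\}$ and $\max_{i\in[q]}\sigma^+_s(a,i)=\sigma_s(a)$ for all $a$.*

*The $o(1)$ terms depend only on $m$ and $q$.*

*Proof.* Put $j=m+5$. Let $L_1,\dots,L_j$ be the Lagrange polynomials for the nodes $\gamma i/j$, $i\in[j]$. The signed measure
$$\omega=\delta_1-\sum_iL_i(1)\delta_{\gamma i/j}$$
annihilates polynomials of degree less than $j$. Its total variation norm satisfies $\|\omega\|\le C\gamma^{1-j}\le C\sqrt q$.

Fix a real Schwartz function $\chi$ whose Fourier transform equals one on $[-1,1]$. Put $\rho=\omega*(q^{-1}\chi(\cdot/q))$. Taylor's theorem gives
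$$|\rho(x)|\le C\|\omega\|q^{-j-1}(1+|x|/q)^{-4},\qquad\text{so}\qquad\int(1+x^2)|\rho(x)|\,dx\le C\|\omega\|q^{2-j}.$$

The Fourier transform of $\omega-\rho\,dx$ vanishes on $[-1/q,1/q]$. Its positive and negative parts therefore have the same mass, which lies between $\|\omega\|/2$ and $\|\omega\|$. Normalize them to probability measures $\nu_1$ and $\nu_0$. Then:

- their characteristic functions agree on $[-1/q,1/q]$;
- $\nu_1(\{1\})\ge c/\sqrt q$ and $\nu_0(\{1\})=0$;
- under either measure, the integral of $1+x^2$ outside $[0,\gamma]\cup\{1\}$ is at most $Cq^{-m-3}$.

Given $\sigma$, draw $V_s(a,i)\sim\nu_{\sigma_s(a)}$ independently. If $\|\xi\|<\sqrt\kappa/q$, then fewer than $\kappa$ pairs $(s,a)$ have some $|\xi_{s,a,i}|>1/q$. The conditional characteristic function at $\xi$ depends only on these entries of $\sigma$. This proves item 1.

Each table has $q^{m+1}$ entries. The last bullet gives item 2, with $\mathbb E\|V_s-\sigma_s^+\|_\infty\le\gamma+Cq^{-2}$. A table fails to be good with probability at most $Cq^{-2}+q^me^{-c\sqrt q}$, which proves item 3. ∎

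### A.2 Proof of Proposition 5

For $m=1$, use one table, equal to one everywhere under $\pi_1$ and to zero everywhere under $\pi_0$. Agreement below $q^{-6}$ concerns only the empty set. We now pass from $m$ to $m+3$.

*Drawing symbols.* Apply Lemma 16, and let $I_s^+$ be the lists of the extension. Put
$$\lambda=\tfrac12q^{-(m+1)/2},\qquad J=(2m+10)(m+2).$$
Use counting measure on $\{\bot\}\cup[q]^{m+1}$ and take $g_0=\mathbf 1_{\{\bot\}}$. For each $s$, draw $J$ sequences, each consisting of $\lceil q^{m+1}/\gamma\rceil$ symbols from $P[\lambda V_s]$. All draws are independent given $V$.

If table $s$ is good, then $\|\lambda V_s\|_2\le1/2$. The probability of a symbol $a\ne\bot$ then lies between $\lambda^2V_s(a)^2/2$ and $\lambda^2V_s(a)^2$. A symbol with $V_s(a)=1$ is absent from a given sequence with probability at most $e^{-1/(8\gamma)}$. Any other $a\ne\bot$ appears in all $J$ sequences with probability at most $\gamma^J=q^{-m-2}$. By a union bound, with probability $1-o(1)$ all tables are good and
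$$\sigma_s^+(a)=1\iff a\text{ appears in all }J\text{ sequences for }s.\tag{4}$$

*The new pattern.* Name the positions in a sequence by distinct elements of $[q]^{m+2}$. For each $s$, $c\in[J]$ and $i\in[m+1]$, create a table on $[q]^{m+2}\times[q]$. Its entry at $(b,x)$ is one exactly when position $b$ of sequence $(s,c)$ exists and holds a symbol whose $i$th coordinate is $x$.

Give each pair $(s,c)$ its own $m+2$ new indices. The list of table $(s,c,i)$ consists of these indices followed by the $i$th element of $I_s^+$. This pattern has arity $m+3$ and does not depend on $q$.

The new input has value one exactly when, for some assignment $a$, each $a_{I_s^+}$ appears in all $J$ sequences for $s$. On the event above, this is equivalent to $\operatorname{val}(\sigma)=1$.

*Agreement.* Any $n$ new entries are determined by at most $n$ symbols. By Lemmas 15 and 16, their law is the same in both cases if $2n\lambda<q^{(m-7)/2-1}$. This condition is $n<q^{m-4}=q^{(m+3)-7}$. ∎

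### A.3 Proof of Proposition 7

Equip $[w]\times\Omega\times\{\pm1\}$ with the product of the uniform law, $\mu$ and the uniform law. Take $g_0=1$ and
$$g_V(s,\omega,y)=\tau y\sum_aV_s(a)\psi_a(\omega).$$
Then $g_V\perp1$ and $r:=\|g_V\|\le\tau\|V\|_2/\sqrt w$. Let $\Pi_i$ be the law of $P[g_V]$ when $\sigma\sim\pi_i$ and $V$ is drawn as in Lemma 16. Item 1 follows from Lemma 15.

Only the cross term in the density is odd in $y$. Hence
$$\mathbb E_{P[g_V]}[yf]=2\tau\operatorname{sinc}(2r)\,\frac1w\sum_{s,a}V_s(a)\langle\psi_a,f(s,\cdot)\rangle,$$
which proves item 3.

Apply (2) to $\operatorname{sinc}(2r)V$ and $\sigma^+$. Since $|\operatorname{sinc}|\le1$ and $|1-\operatorname{sinc}(2r)|\le r^2$,
$$\Big|\frac{\operatorname{adv}_G(P[g_V])}{2\tau h}-\operatorname{val}(\sigma^+)\Big|\le r^2+\frac1w\sum_s\|V_s-\sigma_s^+\|_\infty .$$
Each appended index occurs in only one list, so $|\operatorname{val}(\sigma^+)-\operatorname{val}(\sigma)|$ is at most the fraction of tables that are not good. Taking expectations and using $\mathbb Er^2\le2\tau^2q^p$ proves item 2. ∎

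### A.4 Proof of Theorem 8

Fix $m\equiv1\pmod6$ with $15/(m+5)\le\delta$. Take the pattern of Proposition 5, with width $w$ and $W$ indices. Put $k_0=W+23w$ and $g=\lfloor(k-W)/(23w)\rfloor$, so that $g\ge k/(2k_0)$. Constants below depend only on $m$.

The proof has four parts. Part 1 increases the agreement by a factor of order $k$. Parts 2 and 3 show that halfspaces read the resulting pattern. Part 4 passes to representations.

*Part 1: Sharing each entry.* We first find a matrix $M\in\mathbb F_2^{20g\times3g}$ with three ones per row, and a vector $v^*$, such that:

- any set of at most $c_0g$ rows is linearly independent, for an absolute constant $c_0>0$;
- no vector satisfies more than three quarters of the equations $Mx=v^*$.

Split the columns into three groups of size $g$. Let each row choose one column independently and uniformly from each group. For $i$ given rows to sum to zero, their choices must pair up within each group. This has probability at most $(i/g)^{3i/2}$. The expected number of such sets with $1\le i\le c_0g$ is at most $\sum_{i\le c_0g}(20e\sqrt{i/g})^i$, which is less than one for small $c_0$. For uniform $v^*$, Hoeffding's inequality bounds the probability that the second property fails by $2^{3g}e^{-20g/8}<1$.

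For each entry $(s,a)$, draw an independent uniform $x_{s,a}\in\mathbb F_2^{3g}$ and form the vector of *shares*
$$v_{s,a}=Mx_{s,a}+(1-\sigma_s(a))v^*.$$
Give each $s$ its own $3g$ new indices, one per column. For each row $e$, create a table whose list is $I_s$ followed by the three new indices of that row. Its entry at $(a,x_1,x_2,x_3)$ is one exactly when $x_1+x_2+x_3\equiv v_{s,a}(e)\pmod2$.

The new width is $w'=20gw$. The new value is one if $\operatorname{val}(\sigma)=1$, and at most $1-1/(4w)$ otherwise. The two expected values therefore differ by at least $1/(4w)-o(1)$, uniformly in $g$.

The new laws agree below $\kappa=c_0gq^{m-7}$. Indeed, each new entry depends on one share. Given fewer than $\kappa$ entries, fewer than $q^{m-7}$ pairs $(s,a)$ contribute more than $c_0g$ shares. The shares contributed by all other pairs are independent uniform bits, whatever $\sigma$ is.

The extension of the new pattern has odd arity $p=m+4$ and $W+23gw\le k$ indices. From now on, $I_1,\dots,I_{w'}$ denote its lists, with entries in $[k]$.

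*Part 2: Ridge functions.* Fix a smooth $\varphi$ with compact support in $(-\frac12,\frac12)^p$ and $0\le\varphi\le\varphi(0)=1$. For a unit vector $u$, let $R_u(b)$ be the integral of $\varphi$ over the hyperplane $\{\theta:u\cdot\theta=b\}$. Its Fourier transform is $\hat R_u(\rho)=\hat\varphi(\rho u)$. For $a\in[q]^p$, define
$$\tilde\psi_a(u,b)=R_u^{(p)}(b-u\cdot a).$$
This function vanishes for $|b|>\sqrt p(q+1)$ and has integral zero in $b$.

Since $p-1$ is even, Fourier inversion in polar coordinates gives
$$\iint\tilde\psi_a(u,b)\operatorname{sign}(u\cdot\theta-b)\,db\,du=2\int R_u^{(p-1)}(u\cdot(\theta-a))\,du=\pm4(2\pi)^{p-1}\varphi(\theta-a),$$
with a sign that depends only on $p$. Plancherel's identity gives
$$\iint\tilde\psi_a\tilde\psi_{a'}\,db\,du=\frac1\pi\int_{\mathbb R^p}\|\xi\|^{p+1}|\hat\varphi(\xi)|^2e^{-i\xi\cdot(a-a')}\,d\xi .$$
This is a constant multiple of $\langle(-\Delta)^{(p+1)/2}\varphi(\cdot-a),\varphi(\cdot-a')\rangle$. The exponent $(p+1)/2$ is an integer, so the operator does not enlarge supports. The inner product is thus zero for $a\ne a'$ and a positive constant for $a=a'$.

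Let $\mu$ be uniform on $S^{p-1}\times[-\sqrt p(q+1),\sqrt p(q+1)]$. After rescaling, we obtain orthonormal $\psi_a\in L_2(\mu)$ with
$$\int\psi_a(u,b)\operatorname{sign}(u\cdot\theta-b)\,d\mu=h\varphi(\theta-a),\qquad h=c/\sqrt{q+1}.\tag{5}$$

*Part 3: Halfspaces read the pattern.* Given $(s,u,b)$, place $u$ in the coordinates $I_s$ of an otherwise zero vector $\bar u\in\mathbb R^k$. Put $\Sigma=\sum_i\bar u_i$, which is nonzero almost surely. Map an example $(s,u,b,y)$ to
$$z=(\bar u_1,\dots,\bar u_{k-1},b)/\Sigma,\qquad y'=y\operatorname{sign}\Sigma.$$
Let $G$ consist of the functions $\operatorname{sign}(\Sigma)f(z)$ with $f\in F_k$. The advantage of $G$ on a task equals that of $F_k$ on its image.

The affine functions of $z$ are exactly the functions $(\theta\cdot\bar u-\theta_0b)/\Sigma$. If $\theta_0=0$, the corresponding member of $G$ does not depend on $b$, so it is orthogonal to every $\psi_a$. Otherwise its boundary is a null set and, after rescaling $\theta$, it equals $\pm\operatorname{sign}(u\cdot\theta_{I_s}-b)$ almost everywhere. By (5), the supremum in (2) is $h\|\Phi_V\|_\infty$, where
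$$\Phi_V(\theta)=\frac1{w'}\sum_{s,a}V_s(a)\varphi(\theta_{I_s}-a).$$
Rounding each coordinate of $\theta$ to the nearest element of $[q]$ shows that $\|\Phi_\sigma\|_\infty=\operatorname{val}(\sigma)$. The bumps have disjoint supports, so $\|\Phi_V-\Phi_\sigma\|_\infty\le\frac1{w'}\sum_s\|V_s-\sigma_s\|_\infty$. Thus (2) holds.

Apply Proposition 7 with $\tau^2=q^{-p}/(100w)$. For all large $q$, uniformly in $k$, we obtain priors $\Pi_0,\Pi_1$ on tasks over $\mathbb R^k$ with three properties.

- Their $n$-sample laws coincide for $n<ckq^{m-5/2}$.
- Their expected advantages $A_0,A_1$ satisfy $\Gamma:=A_1-A_0\ge\tau h/(3w)\ge cq^{-(m+5)/2}$.
- Every task satisfies $\mathbb E[y'\mid z_1,\dots,z_{k-1}]=0$.

*Part 4: Passing to representations.* Padding with zeros reduces the claim to $d=k+1$. Generate a task as follows. Choose a *type* $i\in\{1,2\}$ uniformly, and a uniformly random orthonormal basis $v_1,\dots,v_k$ of $e_i^\perp\subset\mathbb R^{k+1}$. Draw $P$ from one of the two priors and replace each $z$ by
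$$x=\sum_{l<k}(z_l+\eta N_l)v_l+\eta N_ke_i+\rho z_kv_k.$$
Here $\eta,\rho>0$, and the $N_l$ are fresh standard Gaussians for each example.

Under $\mathcal Q_j$, $j\in\{1,2\}$, use $\Pi_1$ for type $j$ and $\Pi_0$ for the other type. For $n$ as above, the learner's data have the same law under $\mathcal Q_1$ and $\mathcal Q_2$, for every $t$. We record three facts.

(a) Every representation has advantage between $0$ and $\operatorname{adv}_{F_k}(P)$ on the new task. The upper bound follows by conditioning on the Gaussians.

(b) On type $i$, the representation that deletes coordinate $i$ sees an invertible linear image of $(z_1+\eta N_1,\dots,z_{k-1}+\eta N_{k-1},z_k)$. By Part 3, $\operatorname{adv}_{F_k}(P)$ is approached by halfspaces with null boundary. So the advantage of this representation tends to $\operatorname{adv}_{F_k}(P)$ as $\eta\to0$, independently of $\rho$.

(c) Every representation has a unit vector $\nu$ in its kernel, and $\nu_i^2\le1/2$ for some $i\in\{1,2\}$. Call the representation *blind* to such an $i$. We claim that, for fixed $\eta$, its expected advantage on type $i$ tends to zero as $\rho\to0$, uniformly over representations blind to $i$.

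To prove the claim, consider a nonconstant halfspace available to this representation. Its unit normal $\theta$ is orthogonal to $\nu$, so the component of $\theta$ orthogonal to $v_k$ has norm at least $|\nu\cdot v_k|$. Thus $\theta\cdot x$ contains independent Gaussian noise of standard deviation at least $\eta|\nu\cdot v_k|$. Given $z$, setting $\rho=0$ changes the prediction with probability at most $\rho|z_k|/(\eta|\nu\cdot v_k|)$. At $\rho=0$ the prediction is uncorrelated with $y'$, as are the constants. The expected advantage on type $i$ is therefore at most
$$2\,\mathbb E\min\Big\{1,\frac{\sqrt2\rho|z_k|}{\eta|\zeta|}\Big\},$$
where $\zeta$ is a coordinate of an independent uniform unit vector in $\mathbb R^k$. Dominated convergence proves the claim.

Choose $\eta$ small and then $\rho$ small. Under $\mathcal Q_j$, the best expected advantage is at least $A_1/2-\Gamma/40$, by (a) and (b). A representation blind to $j$ achieves at most $A_0/2+\Gamma/40$, by (a) and (c). Its excess error therefore exceeds $\Gamma/5$.

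The learner's output has the same law under both $\mathcal Q_j$, so for some $j$ it is blind to $j$ with probability at least $1/2$. Hence
$$n^*(\mathbb H_{d,k},\varepsilon)\ge ckq^{m-5/2}\qquad\text{whenever}\qquad\varepsilon\le cq^{-(m+5)/2}.$$
For small $\varepsilon$, take the largest such $q$. This gives $n^*\ge ck\varepsilon^{-2+15/(m+5)}$. ∎

### A.5 Proof of Proposition 9

*The random vector.* We may assume that the span has dimension exactly $D$. Choose a basis $g_1,\dots,g_D\in\mathcal G$ of maximal volume. By Cramer's rule, every $g\in\mathcal G$ has coefficients in $[-1,1]$ in this basis.

Put $\phi_i=\lfloor8Dg_i/\gamma\rfloor$ and $M=\lceil150ADN/\gamma\rceil$. Let $S\in\mathbb Z_M^D$ be the sum of $\phi$ modulo $M$ over a Poisson$(N)$ number of independent examples. Represent $S_i$ in $(-M/2,M/2]$, set $\hat g_i=\gamma S_i/(8DN)$, and extend linearly to $\mathcal G$.

With probability at least $7/8$ there are at most $8N$ examples. In that case there is no wraparound, and $\hat g$ is within $\gamma$ of $N^{-1}$ times the sum of $g$ over the examples. The latter has mean $Pg$ and variance $Pg^2/N$. Chebyshev's inequality proves item 1, since $1/8+1/9<1/4$.

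*Factoring its Fourier transform.* For $\xi\in\mathbb Z_M^D$,
$$\mathbb Ee^{2\pi i\xi\cdot S/M}=\exp(NP\zeta),\qquad\zeta=e^{2\pi i\xi\cdot\phi/M}-1.$$
Pointwise, $\zeta=-u+iv$ with $v^2\le2u$ and $u\in\{0\}\cup[M^{-2},2]$. If $u>0$, choose a power of two $a\in[1/M,2]$ with $a^2/4<u\le a^2$. Then $|v|\le3u/a$, so
$$\zeta=\lambda_+(-a^2+3ia)+\lambda_-(-a^2-3ia),\qquad\lambda_\pm=\frac12\Big(\frac u{a^2}\pm\frac v{3a}\Big)\in[0,1].$$
Grouping examples by $a$ writes $\exp(NP\zeta)$ as a product of $O(\log M)$ factors $\exp(NzP\lambda)$. In each factor, $z=-a^2\pm3ia$ is a constant and $\lambda$ is a function with values in $[0,1]$. Each factor has modulus at most one.

*Approximating a factor.* For complex $x$, completing the square gives
$$\operatorname{Re}(zx^2)\le(a^2+9)(\operatorname{Im}x)^2\le13(\operatorname{Im}x)^2.$$
On the Bernstein ellipse with parameter $e^\rho$, where $\rho\le1$, we therefore have $|e^{Nzx^2}|\le e^{18N\rho^2}$. The Chebyshev truncation of degree $2n$ thus has error at most $(2/\rho)e^{18N\rho^2-2n\rho}$ on $[-1,1]$. It is even, so substituting $x^2=P\lambda$ gives a polynomial of degree $n$ in $P$.

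For $L\ge1$, take $\rho=\min(1,\sqrt{L/N})$ and $n=\lceil10L/\rho\rceil$. The error is then at most $2\sqrt Ne^{-2L}$.

Set $L=CD\log M$. Multiply the approximations, invert the Fourier transform and take real parts. The total $\ell_1$ error is $O(M^D\sqrt Ne^{-2L}\log M)$, which is at most $\gamma$ for large $C$. The degree is $O((\sqrt{NL}+L)\log M)$. This proves item 2. ∎

### A.6 Proof of Proposition 10

Write $v(x)=(f(x))_{f\in R}$, and let $\|\cdot\|_\pi$ be the $L_2(\pi)$ norm. For a sample $S$, define
$$E(x;S)=\min\{\|v\|_\pi^2:\ v\in v(x)+\operatorname{span}v(S),\ \|v\|_\infty\le K\}.$$
The vector $v(x)$ is feasible. Write a minimizer as $v(x)-\sum_ic_i(x)v(x_i)$, and put $\tilde f(x)=\sum_ic_i(x)f(x_i)$. The dimension bound and the uniform bound are immediate.

Fix $x_1,\dots,x_r$ and let $E_i=E(x_i;(x_j)_{j\ne i})$. We claim that, for each $s\le r$, fewer than $s$ of these numbers exceed $K^2/s$.

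Suppose instead that $E_1,\dots,E_s$ all do. For $i\le s$, every $v$ in the affine space defining $E_i$ then satisfies
$$\|v\|_\pi^2+\|v\|_\infty^2/s\ge K^2/s.$$
Now $\|v\|_\infty^2$ is the maximum of $\|v\|_{\pi'}^2$ over distributions $\pi'$ on $R$. By the minimax theorem, there is one distribution $\pi_i$ such that $\|v\|_\pi^2+\|v\|_{\pi_i}^2/s\ge K^2/s$ on the whole affine space.

Put $\bar\pi=\frac12\pi+\frac1{2s}\sum_{i\le s}\pi_i$. In $L_2(\bar\pi)$, each of $v(x_1),\dots,v(x_s)$ has squared distance at least $K^2/(2s)$ from the span of the others. Their Gram determinant is thus at least $(K^2/(2s))^s$. By the Cauchy–Binet formula, it equals
$$\frac1{s!}\,\mathbb E_{f_1,\dots,f_s\sim\bar\pi}\det(f_j(x_i))^2\le\big(e\Lambda_F(r)^2/s\big)^s.$$
Since $K\ge3\Lambda_F(r)$ by (1), this is a contradiction.

It follows that $\sum_iE_i\le K^2\sum_{s\le r}1/s\le K^2\log(er)$. For independent samples, exchangeability gives $\mathbb EE_r\le K^2\log(er)/r$, which is the remaining assertion. ∎

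### A.7 Proof of Theorem 11

*Accuracy of Algorithm 1.* Sauer's lemma gives $\log|F'|\le v\ell$. By the $\varepsilon$-net theorem, with probability at least $1-1/r$ every member of $F$ disagrees with its representative on a set of mass at most $C\ell/r$.

In each repetition of step 2, Proposition 10 and Markov's inequality show that the expected fraction of $R$ left over is at most $1/4$. Thus all sets $R$ are emptied with probability at least $1-1/r$.

By Chernoff's bound, a function with $P(f-\tilde f)^2>8K^2\ell2^{-j}$ passes the test with probability at most $e^{-C\ell}$. So, except with probability $O(1/r)$,
$$P(f-f_j)^2\le8K^2\ell2^{-j}\qquad\text{for all }f\in F'\text{ and }0\le j\le J.$$

On this event, the functions at level $j$ of step 3 have second moment at most $48K^2\ell2^{-j}$. Proposition 9 and Chebyshev's inequality show that each estimate in steps 3 and 4 has error at most $CK\sqrt\ell/r$ with probability at least $3/4$. After taking medians, this holds for all $f$ and all levels except with probability $1/r$.

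The $J+1$ estimated quantities sum to $P[yf]$. The output $\Psi\in[-1,1]$ therefore satisfies
$$|\mathbb E\Psi-\operatorname{adv}_F(P)|\le CK\ell^{3/2}/r.$$

*Removing step 3.* Condition on the $O(r\ell^2)$ examples used in the other steps. The functions at level $j$ are bounded by $2K\le12r$ and span a space of dimension $O(2^j\ell)$. Each call to Proposition 9 thus has degree $O(r\ell^3)$, and there are $O(\ell^2)$ independent calls.

Replace each probability mass function by its polynomial approximation. The joint mass function changes in $\ell_1$ by at most $(1+r^{-2})^{O(\ell^2)}-1=O(1/r)$. So the conditional expectation of $\Psi$ is within $O(1/r)$ of a polynomial $p(P)$ of degree $n'=O(r\ell^5)$, uniformly over all $P$. In particular, $|p|\le C$.

By polarization, the symmetric kernel of $p$ is
$$T(\omega_1,\dots,\omega_{n'})=\frac1{n'!}\sum_{\emptyset\ne I\subseteq[n']}(-1)^{n'-|I|}|I|^{n'}p(P_I),$$
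where $P_I$ is the empirical distribution of $(\omega_i)_{i\in I}$. Hence $|T|\le C(2e)^{n'}$. Evaluating $T$ on $n'$ fresh examples proves (3).

*Selecting a class.* For each class in $\mathbb H$, average its statistic over the tasks, and return the class with the largest average. The hypothesis on $\varepsilon$ implies $\varepsilon\ge1/r$. By Hoeffding's inequality, $e^{O_v(n)}\log(2|\mathbb H|)$ tasks put all averages within $\varepsilon/2$ of their means with probability at least $5/6$. The selected class then has expected advantage within $2\varepsilon$ of the best, so its excess error is at most $\varepsilon$. ∎

### A.8 Proof of Corollary 12

We first reduce to a finite family. For a matrix $B$, let $\chi_B$ indicate whether $k+2$ labeled examples are realizable by a halfspace after applying $B$. The class $\{\chi_B\}$ has finite VC dimension (Aliakbarpour et al., 2024, Section 6).

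Take $k+2$ examples from each of a large finite number of tasks. Keep one matrix for each resulting vector of values of $\chi_B$. For any prescribed $\gamma>0$, the $\varepsilon$-net theorem ensures that, with probability at least $5/6$, every $B$ has a representative $B'$ with $\Pr(\chi_B\ne\chi_{B'})\le\gamma$.

For the analysis only, draw $N\ge2k+4$ examples from a new task. Except with probability $N^{k+2}\gamma$, the predicates $\chi_B$ and $\chi_{B'}$ agree on all subsets of size $k+2$. By Kirchberger's theorem, a set of at least $k+2$ examples is realizable exactly when all its subsets of size $k+2$ are. The largest realizable subset has size at least $N/2$, so $B$ and $B'$ then have the same minimum empirical error.

By the VC inequality, the values of $L_{\mathcal Q}$ for $B$ and $B'$ differ by at most $N^{k+2}\gamma+C\sqrt{k/N}$. Choose $N$ and then $\gamma$ to make this at most $\varepsilon/2$.

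Apply Theorem 11 to the representatives, using fresh tasks and accuracy $\varepsilon/2$. Each class has VC dimension at most $k+1$ and discrepancy $\tilde O(r^{1/2-1/(2k)})$. Thus $r=\tilde O(\varepsilon^{-2k/(k+1)})$ suffices. ∎

### A.9 Proof of Theorem 13 and Corollary 14

Write $\beta=\beta(F)$. Theorem 11 applies uniformly to subclasses of $F^{(w)}$ and gives $\alpha(F^{(w)})\le1/(1-\beta)$. This is less than $2$ by Example 3. We prove the lower bound in three parts.

*Part 1: Well-conditioned functions give a hard family.* Take a pattern from Proposition 5, of arity $m$ and width $w$, and put $p=m+1$. Let $q$ be large. Suppose that functions $f_a\in F$, $a\in[q]^p$, have Gram matrix $\Sigma\succeq h^2I$ in some $L_2(\mu)$.

Put $\psi_a=h\sum_b(\Sigma^{-1})_{ab}f_b$. The Gram matrix of these functions is $h^2\Sigma^{-1}\preceq I$, and $\langle\psi_a,f_b\rangle=h\mathbf 1\{a=b\}$. Let $I_s^+$ be the lists of the extension. As $a$ ranges over assignments, the functions $(s,x)\mapsto f_{a_{I_s^+}}(x)$ form a class $G\subseteq F^{(w)}$ that reads the extension at height $h$.

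For $\tau^2\le q^{-p}/(100w)$, Proposition 7 gives priors with advantage gap $A_1-A_0\ge\tau h/w$. Their $n$-sample laws coincide for $n<q^{p/2-5}/(2\tau)$.

Take two copies of the domain of $G$ and fix $f^\circ\in G$. Let $G_j\subseteq F^{(2w)}$ consist of the functions that equal a member of $G$ on copy $j$ and equal $f^\circ$ on the other copy. Under $\mathcal Q_j$, a task lives on a uniformly chosen copy. It is drawn from $\Pi_1$ if that copy is $j$, and from $\Pi_0$ otherwise.

For $n\ge1$ in the range above, the data have the same law under $\mathcal Q_1$ and $\mathcal Q_2$. The expected correlation of $f^\circ$ with the label is also the same under both priors. Choosing the wrong class therefore costs $(A_1-A_0)/4$. Consequently,
$$n^*\Big(\{G_1,G_2\},\frac{\tau h}{5w}\Big)\ge\frac{q^{p/2-5}}{2\tau}.\tag{6}$$

*Part 2: The case $\beta>0$.* Fix $0<\delta<\beta$. By (1), there are matrices $A=(f_j(x_i))_{i,j\le s}$ with arbitrarily large $\Lambda:=|\det A|^{1/s}$ and with $\Lambda\ge s^{\beta-\delta}$. Hadamard's inequality gives $s\ge\Lambda^2$, so $s\to\infty$ along this sequence.

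Let $D$ be the number of singular values of $A$ that are at least $\Lambda/2$. All singular values are at most $s$, so $\Lambda^s\le s^D(\Lambda/2)^{s-D}$. Hence $D\ge s/\log_2(2s)$.

We use the following case of restricted invertibility (Spielman and Srivastava, 2012). If $u_1,\dots,u_s\in\mathbb R^D$ satisfy $\sum_iu_iu_i^\top=I$, then some $\lfloor D/4\rfloor$ of them have Gram matrix at least $\frac D{4s}I$.

Apply this to the columns of the matrix $U$ whose rows are the top $D$ right singular vectors of $A$. Since $A^\top A\succeq(\Lambda^2/4)U^\top U$, we obtain $\lfloor D/4\rfloor$ functions whose Gram matrix under the uniform law on $x_1,\dots,x_s$ is at least $h^2I$, where
$$h^2=\frac{\Lambda^2D}{16s^2}\ge s^{2\beta-2\delta-1-o(1)}.$$

Take the largest $q$ with $q^p\le D/4$, and put $\tau^2=q^{-p}/(100w)$. By (6), excess error $s^{\beta-1-2\delta}$ requires at least $s^{1-5/p-o(1)}$ samples per task. Thus
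$$\alpha(F^{(2w)})\ge\frac{1-5/p}{1-\beta+2\delta}.$$
Let $p\to\infty$ and $\delta\to0$.

*Part 3: The case $\beta=0$.* Since $F$ has two distinct members, $F^{(N)}$ shatters $N$ points. It therefore contains $N$ functions that are linearly independent on these points. Fix a large $q$, put $N=q^p$, and apply Part 1 to $F^{(N)}$ with a fixed $h>0$. Letting $\tau\to0$ in (6) gives $\alpha(F^{(2wN)})\ge1$. This completes the proof of Theorem 13.

For Corollary 14, the upper bound follows from Theorem 13 and Example 3. For the lower bound, apply the construction above to $F_k$, for which $1/(1-\beta)=2k/(k+1)$. Each hard instance is supported on finitely many points. Translate its copies of $\mathbb R^k$ so that their supports lie in disjoint parallel slabs. On these supports, every glued halfspace is computed by a decision tree that first finds the slab and then makes one linear split. The size of this tree depends only on the number of copies. ∎
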